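# Credal probabilistic circuits with continuous mixtures: when cycles do not matter

Claude

*Autonomous unpublished manuscript*

**Keywords:** Credal probabilistic circuits; Continuous mixtures; Imprecise probabilities; Exact inference; Hardness of approximation

## Abstract

Lower and upper expectations in a credal probabilistic circuit can be found by propagating intervals when the graph is a tree. On graphs with cycles the problem is NP-hard, and propagation gives only outer bounds. In this work, we allow continuous latent variables and determine for which local credal sets propagation is exact on *every* graph. We prove a dichotomy. If all slices of all averages of the sets have total variation diameter one, propagation is exact for all factorizing functions and for conditional expectations. Otherwise, it is NP-hard to tell a lower conditional probability near zero from one near one. Wasserstein balls are on the first side, and for Lipschitz models of fixed latent dimension we obtain polynomial-time approximation on arbitrary graphs. Contamination models and Kullback–Leibler balls are on the second side. Finally, on atomless circuits and on sufficiently wide finite circuits, we prove that all cycles together cost at most a factor $2$, respectively $2+\epsilon$, in the weights. Achieving any factor below two is NP-hard.

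## 1. Introduction

Probabilistic circuits build a distribution from mixtures and products, in such a way that many inferences take one pass over a graph. Each mixture corresponds to a latent variable. Continuous mixtures [3] and probabilistic integral circuits [5,6] let these variables range over a continuum.

To assess how reliable the inferences are, Mauá et al. [11] replace each weight vector by a credal set, and compute conditional expectations on trees. Montalván Hernández et al. [14] give an interval propagation algorithm for factorizing functions. It is exact on trees, for non-negative functions, and for single-variable queries whose paths avoid all cycles. They show that the general problem is NP-hard and observe experimentally that the error grows with the number of cycles. They leave credal inference for continuous mixtures as a challenge. Related outer bounds appear in [9,10,16].

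The existing results suggest that this challenge is intractable. Under strong independence, inference is already NP-hard in credal tree networks with three states per variable [12]. The approximation scheme of [13] needs both bounded treewidth and a bounded number of states. The efficient algorithm of [4] for trees uses a different independence concept, epistemic irrelevance.

In this paper we show that continuous latent variables can remove the difficulty. We leave the graph unrestricted and classify all families of local credal sets. For each family, either propagation is always exact or conditional inference is NP-hard to approximate within any additive error below $1/2$. We also give a sharp guarantee for propagation on wide circuits, which applies to ordinary finite ones. Table 1 summarizes the results.

**Table 1.** Results for arbitrary graphs, according to the credal sets placed directly above shared nodes.

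| Credal sets | Interval propagation | Complexity |
|---|---|---|
| Wasserstein balls or strictly feasible moment bounds, on a continuum | Exact (Corollary 1) | Polynomial-time approximation for $W_1$ balls (Theorem 2) |
| Precise, $\epsilon$-contaminated, total variation or Kullback–Leibler balls | Not exact (Corollary 1) | NP-hard to approximate (Theorem 1) |
| Atomless, or finite with small weights | Tight up to a factor $2$, or $2+\epsilon$, in the weights (Theorem 3) | Any factor below $2$ is NP-hard (Theorem 4) |

Propagation fails when one parent wants a shared node to be small and another wants it to be large. Resolving this conflict takes one bit, which a continuous latent value may be able to carry. Hiding information in the fine detail of a continuous variable is a known device, used for conditional independence testing [15] and for causal couplings [2]. Our geometric condition is a version of the slice diameter-two property of Banach space theory [1]. To our knowledge, neither has been applied to credal inference.

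Section 2 introduces the models and Section 3 the algorithm. Section 4 contains the lemmas that lead to the dichotomy and the approximation scheme of Section 5. Section 6 establishes the factor two, and Section 7 concludes.

## 2. Preliminaries

We first fix notation for credal sets, and then define the circuits and the inferences.

### 2.1. Credal sets and kernels

The spaces $Z$ and $T$ are always non-empty, compact and metric. We write $\mathcal P(Z)$ for the Borel probability measures on $Z$ with the weak topology, and $\mu(g)=\int g\,\mathrm d\mu$. A *credal set* is a non-empty closed convex set $\mathcal K\subseteq\mathcal P(Z)$. For continuous $g$, let $\overline{\mathcal K}(g)=\max_{\mu\in\mathcal K}\mu(g)$. The total variation distance is

$$\mathrm{TV}(\mu,\nu)=\sup_{h:Z\to[0,1]}\big(\mu(h)-\nu(h)\big).$$

The supremum is the same over Borel and over continuous $h$. All diameters refer to this distance.

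**Definition 1** *(Credal kernel).* A credal kernel from $T$ to $Z$ assigns a credal set $\mathcal W_t\subseteq\mathcal P(Z)$ to each $t\in T$, so that $t\mapsto\overline{\mathcal W_t}(g)$ is continuous for every continuous $g$. A *selection* is a Borel map $t\mapsto w_t\in\mathcal W_t$.

By the separation theorem, a credal kernel has a closed graph. A closed subset of a product of two compact metric spaces, with all sections non-empty, contains the graph of a Borel map [8]. Hence, if $g_t(y)$ is jointly continuous, then $\overline{\mathcal W_t}(g_t)$ is continuous in $t$ and is attained by a selection.

For a finite measure $\pi$ on $T$, write $\pi w=\int w_t\,\pi(\mathrm dt)$. If $\pi\in\mathcal P(T)$, the *average* $\pi\mathcal W$ is the closure of the set of all $\pi w$ with $w$ a selection. It is a credal set, and

$$\overline{\pi\mathcal W}(g)=\int\overline{\mathcal W_t}(g)\,\pi(\mathrm dt).\tag{1}$$

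This maximum is attained by some $\pi w$.

**Definition 2** *(Splittable).* A *slice* of $\mathcal K$ is a set

$$\mathcal K[g,\delta]=\{\mu\in\mathcal K:\mu(g)\ge\overline{\mathcal K}(g)-\delta\},$$

with $g$ continuous and $\delta>0$. We call $\mathcal K$ *splittable* if all its slices have diameter one. A family $\Gamma$ of credal sets is splittable if every average of every credal kernel with values in $\Gamma$ is splittable.

For $\Gamma=\{\mathcal K\}$ the two notions agree.

### 2.2. Credal integral circuits

**Definition 3** *(Circuit).* A credal integral circuit is a finite acyclic directed graph with a single root $R$. Its vertices are called *units*. Each unit $N$ has a compact metric index space $Z_N$, and $Z_R$ is a point. The pairs $(N,z)$ with $z\in Z_N$ are the *nodes*. There are four types of units:

- A *leaf* $D$ gives, for each index, a distribution for one observed variable.
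- A *product unit* has no parameters.
- A *sum unit* $S$ has a credal kernel from $Z_S$ to its finite set of children.
- An *integral unit* $I$ has one child $C$ and a credal kernel from $Z_I$ to $Z_C$.

The scope of a unit is the set of observed variables at or below it. We assume:

**A1:** the children of a sum unit have equal scopes;

**A2:** the children of a product unit have disjoint scopes;

**A3:** the children of a sum or product unit have the index space of that unit;

**A4:** a unit with several parents has only integral units as parents.

Assumption A4 can always be met by inserting integral units with kernel $z\mapsto\{\delta_z\}$. One-point index spaces thus give the credal sum-product networks of [11,14]. With finite index spaces, an integral unit is a layer of ordinary sum nodes. With continuous ones, we obtain credal versions of the models of [3,5], and of the graph-shaped models of [6] with elementwise products.

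A child $C$ of an integral unit is a *component*. Let $T_C$ be the disjoint union of the index spaces of its parents. The kernels of these parents together form the *incoming kernel* of $C$, from $T_C$ to $Z_C$. The component is *shared* if $T_C$ has more than one point. Even a tree of units therefore has shared components, and many cycles among its nodes.

A *$\Gamma$-circuit* is a circuit in which the incoming kernels of all shared components take values in $\Gamma$. Its graph and its other credal sets are arbitrary.

### 2.3. Inferences

Let $f=\prod_X f_X$ be a factorizing function, with factors of any sign. The value $D(z)$ of a leaf for $X$ is the expectation of $f_X$, and we assume it is continuous in $z$. For an observed continuous variable one may use a density value instead.

A *parameter* $w$ consists of a selection for each sum and integral unit. It determines $D_w=D$ and

$$P_w(z)=\prod_{C\in\operatorname{ch}P}C_w(z),\qquad S_w(z)=\sum_{C\in\operatorname{ch}S}w_{S,z}(C)\,C_w(z),\qquad I_w(z)=w_{I,z}(C_w).$$

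We put $\mathbb E_w(f)=R_w$ and $\underline{\mathbb E}(f)=\inf_w\mathbb E_w(f)$. As in [14], each node uses a single choice of weights, however it is reached. Changing the sign of one factor gives upper expectations, so we treat only lower ones.

To sample from the circuit, start at the root, draw one child node at each sum or integral node, and continue to all children at each product node. By A1 and A2, a sample visits each unit at most once and reaches one leaf per variable. The number $R_w$ is the expected product of the values of these leaves.

Let $f_q$ be a bounded function of a query variable $X_q$, and let $f_e$ be a product of non-negative factors of the other variables. The lower conditional expectation is

$$\underline{\mathbb E}(f_q\mid f_e)=\inf_{w:\,\mathbb E_w(f_e)>0}\frac{\mathbb E_w(f_qf_e)}{\mathbb E_w(f_e)}=\sup\big\{c:\underline{\mathbb E}\big((f_q-c)f_e\big)\ge0\big\},\tag{2}$$

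where we assume that some denominator is positive. For indicator functions we call it a lower conditional probability.

## 3. Algorithm for inference in credal integral circuits

We use the algorithm of [14], treating integral nodes as sum nodes. It computes functions $N^-\le N^+$ from the leaves upwards. At a leaf, $D^-=D^+=D$. At the other units,

$$
\begin{aligned}
P^-(z)&=\min_{(s_C)\in\{-,+\}^{\operatorname{ch}P}}\ \prod_C C^{s_C}(z),\\
S^-(z)&=\min_{\mu\in\mathcal W_{S,z}}\ \sum_C\mu(C)\,C^-(z),\\
I^-(z)&=\min_{\mu\in\mathcal W_{I,z}}\ \mu(C^-).
\end{aligned}\tag{3}
$$

The upper values use maxima, with $C^+$ in the last two lines. The first line is evaluated by multiplying intervals one at a time.

By induction, these functions are continuous and $N^-\le N_w\le N^+$ for every parameter. Therefore

$$R^-(f)\le\underline{\mathbb E}(f).\tag{4}$$

For conditional expectations, the algorithm uses $R^-$ in the last expression of (2).

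For each sign $s$ we *record* optimal choices in (3), as Borel functions of the index. These are weights $w^s$ at sum and integral nodes, and signs $(s_C)$ at product nodes.

**Example 1.** Let $C$ be indexed by $[0,1]$, with each node choosing freely between leaves of values $0$ and $1$. Then $C_w$ is an arbitrary Borel function $u:[0,1]\to[0,1]$. Let two integral nodes with credal set $\mathcal K$ share $C$. Multiply them by leaves of values $1$ and $-1$, and average the products. The root has value $(\mu(u)-\nu(u))/2$ with $\mu,\nu\in\mathcal K$, so

$$R^-(f)=-\tfrac12,\qquad\underline{\mathbb E}(f)=-\tfrac12\operatorname{diam}\mathcal K.$$

For an $\epsilon$-contamination of the uniform distribution, the true value is $-\epsilon/2$. For a Wasserstein ball of any positive radius it is $-1/2$, because the ball contains measures on two disjoint fine grids.

## 4. Intermediate results

In this section we study splittable sets, and then show how a conflict between parents can be either resolved or exploited. By rescaling the factors of $f$, we may assume that all node values lie in $[-1,1]$.

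**Lemma 1** *(Concentration on small sets). Let $\mathcal K$ be splittable. For every continuous $g$, every $\rho\in\mathcal P(Z)$ and every $\delta>0$, there are $\mu\in\mathcal K[g,\delta]$ and a continuous $h:Z\to[0,1]$ with $\mu(1-h)\le\delta$ and $\rho(h)\le\delta$.*

**Proof.** We prove the statement for all $g$, $\delta$ and finite measures $\rho$, with the last bound replaced by $\rho(h)\le2^{-k}\rho(Z)$. We use induction on $k$.

For $k=1$, choose $\mu,\nu\in\mathcal K[g,\delta]$ and a continuous $h$ with $\mu(h)-\nu(h)\ge1-\delta$. One of the pairs $(\mu,h)$ and $(\nu,1-h)$ works.

Now let $(\mu_1,h_1)$ work for $k$, and put $g_1=g-(1-h_1)$. Then $\overline{\mathcal K}(g_1)\ge\mu_1(g_1)\ge\overline{\mathcal K}(g)-2\delta$. Apply the case $k=1$ to $g_1$ and the measure $h_1\rho$, obtaining $(\mu,h_2)$. We have

$$\mu(g)-\mu(1-h_1)\ge\overline{\mathcal K}(g)-3\delta.$$

Thus $\mu\in\mathcal K[g,3\delta]$ and $\mu(1-h_1)\le3\delta$. The function $h=h_1h_2$ satisfies $\mu(1-h)\le4\delta$ and $\rho(h)\le2^{-k-1}\rho(Z)$. Since $\delta$ was arbitrary, the induction is complete. □

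**Lemma 2** *(Recognizing the two cases).*

*(i) Suppose each member of $\Gamma$ is the closure of an open subset of $\mathcal P(Z)$, for a space $Z$ without isolated points. Then $\Gamma$ is splittable.*

*(ii) A credal set contained in a total variation ball of radius less than one is not splittable.*

**Proof.** (i) Fix a kernel $\mathcal W$ with values in $\Gamma$, together with $\pi$, $g$ and $\delta$. Let $Q\subseteq Z$ be countable and dense. The finitely supported probability measures on $Q$ with rational masses form a dense sequence $m_1,m_2,\dots$ in $\mathcal P(Z)$.

Each slice $\mathcal W_t[g,\delta]$ contains a non-empty open set, and hence some $m_i$. Let $w_t$ be the first such $m_i$. This is a selection, since each set $\{t:m_i\in\mathcal W_t[g,\delta]\}$ is closed. The measure $\pi w$ is concentrated on $Q$, and by (1) it belongs to $(\pi\mathcal W)[g,\delta]$. As $Z$ has no isolated points, it has two disjoint countable dense subsets. The slice therefore contains two mutually singular measures.

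(ii) If the set were splittable, Lemma 1 applied to the centre $\rho$ of the ball would give members with $\mathrm{TV}(\mu,\rho)\ge1-2\delta$ for every $\delta>0$. □

Next, we colour each node with the sign of the bound that it should attain. Given a colouring $\sigma_N:Z_N\to\{-,+\}$, write $N^\sigma(z)=N^{\sigma_N(z)}(z)$.

**Definition 4** *(Plan).* A plan for a shared component $C$ consists of a Borel colouring $\sigma_C$ and two Borel maps $t\mapsto v_t^\pm\in\mathcal P(Z_C)$ on $T_C$. Its *loss* is

$$\ell_C(t)=\sum_{s\in\{-,+\}}\big|v_t^s(C^\sigma)-w_t^s(C^s)\big|.$$

Plans for all shared components induce colours and weights throughout the circuit. The root has colour $-$, and a node of colour $s$ acts as follows:

- A product node gives its children the signs recorded for $s$.
- A sum node, or the parent of an unshared component, uses its recorded weights $w^s$ and gives all its child nodes the colour $s$.
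- A parent node $t$ of a shared component uses $v_t^s$.

By A4, every node receives exactly one colour. If all the maps $v^\pm$ are selections, the induced weights form a parameter.

**Lemma 3** *(From components to circuits). Suppose each shared component $C$ has a class of plans over which $\inf\pi(\ell_C)=0$, for every $\pi\in\mathcal P(T_C)$. Then, for every $\delta>0$, some plans from these classes induce weights $w$ with $|R_w-R^-|\le\delta$.*

**Proof.** Let $n$ be the number of units. We process the units from the root downwards, assigning to each its colouring and a finite measure $\pi_N$ on $Z_N$. The root has mass one.

When we reach a shared component $C$, the measures of its parents form a finite measure $\pi^C$ on $T_C$. Choose a plan with $\pi^C(\ell_C)\le\delta/n$.

For any unit $C$ being processed, the weights of its parents are now fixed. Let $\pi_C$ be the sum of one contribution from each parent. A product parent $P$ contributes $\pi_P$, a sum parent $S$ contributes $w_{S,z}(C)\,\pi_S(\mathrm dz)$, and an integral parent $I$ contributes $\pi_Iw_I$.

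Once all plans are chosen, put $e_N=|N_w-N^\sigma|$. This vanishes at leaves. Since all values lie in $[-1,1]$,

$$e_P\le\sum_Ce_C,\qquad e_S(z)\le\sum_Cw_{S,z}(C)\,e_C(z),\qquad e_I(z)\le w_{I,z}(e_C)+\ell_C(I,z),$$

where the loss is absent if $C$ is unshared. Integrating each inequality against the measure of its unit and adding gives

$$\sum_N\pi_N(e_N)\le\sum_{N\ne R}\pi_N(e_N)+\sum_{C\text{ shared}}\pi^C(\ell_C).$$

Hence $e_R\le\delta$. □

**Lemma 4** *(Case splittable sets). Let $\mathcal W$ be the incoming kernel of $C$, and suppose $\pi\mathcal W$ is splittable. Then $\inf\pi(\ell_C)=0$ over the plans whose maps $v^\pm$ are selections.*

**Proof.** Put $v^-=w^-$ and $\rho=\pi w^-$. Apply Lemma 1 to $\pi\mathcal W$, with $g=C^+$. Since $C^+$ and the resulting $h$ are continuous, there is a selection $v^+$ such that $\mu=\pi v^+$ satisfies

$$\mu(C^+)\ge\overline{\pi\mathcal W}(C^+)-2\delta,\qquad\mu(1-h)\le2\delta.$$

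Colour $y$ with $+$ exactly when $h(y)>1/2$. Then $\mu(\sigma_C=-)\le4\delta$ and $\rho(\sigma_C=+)\le2\delta$. Because $C^-\le C^\sigma\le C^+$ and $v_t^+\in\mathcal W_t$, each difference in the loss has a fixed sign. By (1),

$$\pi(\ell_C)=\big[\overline{\pi\mathcal W}(C^+)-\mu(C^\sigma)\big]+\rho(C^\sigma-C^-)\le10\delta+4\delta.\qquad\square$$

We now turn to a set $\mathcal K$ that is not splittable. After a positive affine change of $g$ and a decrease of $\delta$, there are a continuous $g:Z\to[\frac18,\frac14]$ and a $\delta\in(0,1)$ with

$$\operatorname{diam}\mathcal K[g,\delta]\le1-\delta.\tag{5}$$

Put $M=\overline{\mathcal K}(g)$, $a=\frac12+M$ and $b=\frac12-M$.

Let $X$ be binary, with $f_X(x)=x$. Call a sum unit *vacuous* if it allows all weight vectors. A *switch* is a vacuous sum unit indexed by $Z$, over two leaves for $X$ with success probabilities $\frac12\pm g(y)$. Its value is $\frac12+gu$ for an arbitrary Borel $u:Z\to[-1,1]$. A *reader* is an integral node over a switch, with credal set $\mathcal K$. Its value is $\frac12+\mu(gu)\in[b,a]$.

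Given a formula $\Phi$ with three literals per clause, create one switch for each variable and one for its negation. Above these switches build two trees, using a fresh reader each time:

- $A$ is the uniform mixture, over the clauses, of a vacuous sum of readers of the three literals.
- $B$ is the uniform mixture, over all occurrences of a variable $x$ in a clause, of a vacuous sum of readers of $x$ and $\neg x$.

**Lemma 5** *(Case non-splittable sets).*

*(i) Suppose $\Phi$ is satisfiable, and let $\mu^*\in\mathcal K$ have $\mu^*(g)=M$. Then some parameter in which all readers use $\mu^*$ gives $A_w=a$ and $B_w=b$.*

*(ii) Suppose no assignment satisfies more than $9/10$ of the clauses. Then every parameter gives*

$$(a-A_w)+(B_w-b)\ge\frac\delta{240}\qquad\text{and}\qquad\frac{A_w}{B_w}\le\frac ab\,e^{-\delta/240}.$$

**Proof.** (i) Take $u=1$ for true literals and $u=-1$ for false ones. Let the vacuous sums choose true literals in $A$ and false literals in $B$.

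(ii) Fix a parameter and put $\gamma=\delta/8$. Call a literal *high* if its switch has $\mu(gu)>M-\gamma$ for some $\mu\in\mathcal K$.

We claim that every reader of a high literal has value at least $b+\gamma$. Otherwise, some $\nu\in\mathcal K$ has $\nu(-gu)>M-\gamma$. Both $\mu$ and $\nu$ then belong to $\mathcal K[g,\delta]$. Moreover, $\mu(g(1-u))<\gamma$ and $\nu(g(1+u))<\gamma$. Since $g\ge1/8$, the function $h=(1+u)/2$ satisfies $\mu(h)>1-\delta/2$ and $\nu(h)<\delta/2$. This contradicts (5).

Let $\alpha$ be the fraction of clauses without a high literal. Let $\beta$ be the fraction of occurrences whose variable has both literals high. Then $A_w\le a-\gamma\alpha$ and $B_w\ge b+\gamma\beta$.

Set $x$ to true exactly when the literal $x$ is high. A violated clause either has no high literal or contains a variable with both literals high. Thus $\alpha+3\beta\ge1/10$, so $\gamma(\alpha+\beta)\ge\delta/240$. This proves the first inequality. The second follows because $A_w,B_w\in[b,a]\subset(0,1]$, where the logarithm has derivative at least one. □

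## 5. Main results

We first classify all families of credal sets. We then turn exactness into an efficient algorithm for Wasserstein balls.

### 5.1. The dichotomy

**Theorem 1** *(Dichotomy). Let $\Gamma$ be any family of credal sets.*

*(a) If $\Gamma$ is splittable, then $\underline{\mathbb E}(f)=R^-(f)$ for every $\Gamma$-circuit and every factorizing $f$. The algorithm is also exact for the conditional expectations (2).*

*(b) If $\Gamma$ is not splittable, the algorithm is inexact on some $\Gamma$-circuit. There is a constant $c_\Gamma>0$ such that approximating $\underline{\mathbb E}(f)$ within $c_\Gamma$ on $\Gamma$-circuits, with $|f|\le1$, is NP-hard. For every fixed $\tau\in(0,\frac12)$, it is also NP-hard to distinguish a lower conditional probability of at most $\tau$ from one of at least $1-\tau$.*

The instances in (b) have finite descriptions. Apart from rational numbers, they use one kernel, one measure and one function, all fixed in advance by $\Gamma$.

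**Proof.** Part (a) follows from Lemmas 3 and 4, together with (2) and (4).

For (b), let $\mathcal K=\pi\mathcal W$ be an average that is not splittable. Implement each reader by an integral node with precise weights $\pi$, whose child is an integral unit with kernel $\mathcal W$ over the switch. That child is unshared, so we obtain a $\Gamma$-circuit. The reader can use precisely the measures $\pi w$. These lie in $\mathcal K$ and include a maximizer of $g$, so Lemma 5 applies. By Håstad's theorem [7], it is NP-hard to distinguish the two cases for $\Phi$ in that lemma.

Add a binary variable $X_q$. Multiply $A$ by a leaf concentrated on $X_q=1$, multiply $B$ by a leaf concentrated on $X_q=0$, and mix the products equally. For $f=(1-2X_q)X$, the root has value $(B_w-A_w)/2$. The lower expectation is $-M$ in case (i), and at least $-M+\delta/480$ in case (ii). We may therefore take $c_\Gamma=\delta/1000$. The algorithm returns $-M$ in both cases, so it is inexact.

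For conditional probabilities, take $k$ separate copies $(A_i,B_i)$ of the construction, on variables $X_1,\dots,X_k$. Fix a rational $\theta$ with

$$\frac ab\,e^{-\delta/240}<\theta<\frac ab.$$

Let the root mix two products, with weights proportional to $1$ and $\theta^k$. The first consists of all the $A_i$ and a leaf for $X_q=1$. The second consists of all the $B_i$ and a leaf for $X_q=0$. Then

$$\mathbb P_w(X_q=0\mid X_1=\dots=X_k=1)=\Big(1+\prod_{i=1}^k\frac{A_{i,w}}{\theta B_{i,w}}\Big)^{-1}.\tag{6}$$

For a large enough constant $k$, this is at most $\tau$ for some parameter in case (i), and at least $1-\tau$ for every parameter in case (ii). □

**Corollary 1** *(Standard models). On spaces without isolated points, Theorem 1(a) applies to $W_p$ balls of positive radius with $1\le p<\infty$. It also applies to sets given by finitely many continuous moment inequalities that are strictly feasible.*

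*Theorem 1(b) applies as soon as $\Gamma$ contains a singleton, an $\epsilon$-contamination with $\epsilon<1$, a total variation ball of radius less than one, a Kullback–Leibler ball of finite radius, or any credal set on a finite space.*

**Proof.** The sets of the first group have the form $\{\varphi\le0\}$, where $\varphi$ is convex, weakly continuous and somewhere negative. For a ball take $\varphi=W_p^p(\cdot,\rho)-r^p$, and for moments take the maximum of the constraints. Such a set is the closure of the open set $\{\varphi<0\}$, so Lemma 2(i) applies.

Lemma 2(ii) covers the second group. For Kullback–Leibler balls use the Bretagnolle–Huber inequality $\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}$. On a finite space take the uniform distribution as centre. □

### 5.2. Polynomial-time inference for Wasserstein balls

Fix a dimension $d$, and give $[0,1]^d$ the maximum norm. Let $L\ge1$ and let $r>0$ be rational. A *Wasserstein circuit* has all components indexed by $[0,1]^d$, and

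$$\mathcal W_{I,z}=\{\mu:W_1(\mu,\rho_{I,z})\le r\},$$

where $z\mapsto\rho_{I,z}$ is $L$-Lipschitz for $W_1$. These are credal kernels, because a member of one ball enters a nearby ball after slight mixing with the centre of the latter. Sum units have rational polytopes that do not depend on the index.

We assume that, at rational indices, the leaf values and the masses that $\rho_{I,z}$ gives to grid cells are rationals computable in polynomial time. We write $\underline{\mathbb E}_r$ to display the radius.

**Theorem 2** *(Arbitrary graphs). Consider a Wasserstein circuit and $\epsilon\in(0,1)$.*

*(a) Suppose the leaf values are $L$-Lipschitz and lie in $[-1,1]$. Then $\underline{\mathbb E}_r(f)$ can be computed within $\epsilon$ in time polynomial in the input size, $L$, $1/r$ and $1/\epsilon$.*

*(b) Suppose $|f_q|\le1$, the values of the leaves for $X_q$ are $L$-Lipschitz, and the other leaf values are positive with $L$-Lipschitz logarithms. Then, in time polynomial in the input size, $L$ and $1/\epsilon$, one can compute a number $c^*$ with*

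$$\underline{\mathbb E}_{r+\epsilon}(f_q\mid f_e)-\epsilon\le c^*\le\underline{\mathbb E}_r(f_q\mid f_e).$$

Part (b) holds even when the evidence has exponentially small probability.

**Proof.** Let $n$ be the number of units. Cut the cube into cells of side $\Delta$. Let $[z]$ be the centre of the cell of $z$, and let $[\mu]$ be the image of $\mu$ under this map. Put $\theta=2L\Delta$, and assume $n\theta\le1$.

*The grid circuit.* Index the units by the centres. At an integral node $(I,z)$, allow the measures on the centres within distance $r+(L+2)\Delta$ of $[\rho_{I,z}]$. Replace each leaf value by a vacuous choice between $D(z)\pm\theta$. For the evidence leaves in (b), use $D(z)(1+\theta)^{\pm1}$ instead. Each leaf interval then contains the true values on its whole cell.

Let $\hat N^\pm$ be the propagated values on this circuit. We compute them by linear programming, using transport plans at integral nodes. The optimal vertices have polynomial size regardless of the objectives. By A2, each recorded weight vector and each leaf contributes at most one factor to any term of a value. The product of their denominators is thus a common denominator of polynomial size. The running time is polynomial in the input size and $\Delta^{-d}$.

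*A lower bound.* By induction,

$$[N^-(z),N^+(z)]\subseteq[\hat N^-([z]),\hat N^+([z])].$$

At sums and products this follows from monotonicity under inclusion. At integral nodes, any $\mu\in\mathcal W_{I,z}$ satisfies

$$W_1([\mu],[\rho_{I,[z]}])\le\Delta+r+L\Delta+\Delta,$$

so $[\mu]$ is available on the grid. Hence $\hat R^-\le\underline{\mathbb E}_r(f)$ by (4).

*A witness.* In the cell with centre $y$, choose two distinct points $y^-$ and $y^+$. In every component give $y^s$ the colour $s$. Give the root the colour $-$, and pass colours through sums and products as in Section 4, using the choices recorded on the grid. An integral node of colour $s$ uses its recorded grid weights, with each mass moved from $y$ to $y^s$.

Suppose each leaf takes the endpoint of its interval indicated by its colour. By induction, a node of colour $s$ in the cell of $y$ then has value $\hat N^s(y)$. In particular, the root has value $\hat R^-$.

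The weights of each integral node lie within $r'=r+(2L+4)\Delta$ of its true centre $\rho_{I,z}$. No other indices are ever visited, so we may extend the weights to a parameter $w$ of the circuit with radius $r'$. Thus $\hat R^-$ equals $\mathbb E_w(f)$ after each leaf value is changed by at most $2\theta$ or, for evidence leaves, by a factor between $(1+\theta)^{-2}$ and $(1+\theta)^2$.

*Part (a).* A sample reaches at most $n$ leaves, so $|\hat R^--\mathbb E_w(f)|\le(1+2\theta)^n-1$. Mixing each integral weight with a fraction $(r'-r)/r'$ of its centre restores the radius $r$. Since a sample visits each unit at most once, this changes the expectation by at most $2n(r'-r)/r'$. Therefore

$$0\le\underline{\mathbb E}_r(f)-\hat R^-=O\big(nL\Delta(1+1/r)\big),$$

and an inverse polynomial $\Delta$ suffices.

*Part (b).* Apply the construction to $(f_q-c)f_e$, for $c\in[-1,1]$. If $\hat R^-\ge0$, then $c\le\underline{\mathbb E}_r(f_q\mid f_e)$.

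Suppose instead that $\hat R^-<0$. A sample contributes $(q-c)e$, where $q\in[-1,1]$ comes from its query leaf and $e$ is the product of its evidence leaves. Changing the leaves alters this contribution by at most $\zeta e$, where

$$\zeta=2\theta(1+\theta)^{2n}+2\big((1+\theta)^{2n}-1\big)=O(n\theta).$$

Hence $\mathbb E_w((f_q-c-\zeta)f_e)<0$, which gives $\underline{\mathbb E}_{r'}(f_q\mid f_e)<c+\zeta$.

Choose $\Delta$ of order $\epsilon/(nL)$, so that $\zeta\le\epsilon/2$ and $r'\le r+\epsilon$. Starting from $[c_0,c_1]=[-1,1]$, bisection maintains

$$c_0\le\underline{\mathbb E}_r(f_q\mid f_e),\qquad\underline{\mathbb E}_{r'}(f_q\mid f_e)\le c_1+\zeta.$$

Return $c_0$ once $c_1-c_0\le\epsilon/2$. □

## 6. The price of cycles

When the credal sets are not splittable, we can still ask how much they must be enlarged for the propagated bound to be reached.

For $\lambda\ge1$, allow each parent node $t$ of a shared component to use any probability measure $v$ with $v\le\lambda\mu$ for some $\mu\in\mathcal W_t$. Leave all other credal sets unchanged, and denote the resulting lower expectation by $\underline{\mathbb E}^\lambda$.

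**Theorem 3** *(Factor two). For every graph and every factorizing $f$,*

$$\underline{\mathbb E}^\lambda(f)\le R^-(f)\le\underline{\mathbb E}(f)\tag{7}$$

*in each of the following cases.*

*(a) $\lambda=2$, and all measures in the incoming kernels of shared components are atomless.*

*(b) $\lambda=2+\epsilon$ with $0<\epsilon\le1$, all index spaces are finite, and those measures give each point mass at most*

$$\eta=\frac{\epsilon^2}{72\ln(32m)},$$

*where $m$ is the number of integral nodes.*

By (2), the same inequalities hold for conditional expectations. There is no additive error and no dependence on the number of cycles. If the weights are within a constant factor of uniform, condition (b) asks only for layers of width logarithmic in $m$.

**Proof.** In view of (4), only the left inequality needs proof. We again rescale all values to $[-1,1]$.

(a) Fix a shared component $C$. Partition $Z_C$ into finitely many Borel cells of diameter at most $1/j$, and colour the cells independently and uniformly. For a recorded measure $\mu=w_t^s$, let $u$ be twice its restriction to the colour $s$.

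If $u(1)\ge1$, put $v_t^s=u/u(1)$. Otherwise, complete $u$ to a probability measure by adding a multiple of the restriction of $\mu$ to the other colour. The multiplier is at most one. In both cases $v_t^s\le2\mu$, and

$$|v_t^s(C^\sigma)-\mu(C^s)|\le|u(1)-1|+|u(C^s)-\mu(C^s)|.$$

For $|g|\le1$, the difference $u(g)-\mu(g)$ is a sum of the numbers $\mu(g\mathbb 1_{\text{cell}})$ with independent uniform signs. Its second moment is at most the largest cell mass $\eta_j(\mu)$. The displayed error therefore has mean at most $2\sqrt{\eta_j(\mu)}$.

Since $\mu$ is atomless and $Z_C$ is compact, $\eta_j(\mu)\to0$. By dominated convergence, the mean of $\pi(\ell_C)$ tends to zero for every $\pi$. Lemma 3 gives the result.

(b) Put $\kappa=\epsilon/12$. Assign the indices of a shared component independently and uniformly to four blocks $Y_1,\dots,Y_4$. Each of the at most $2m$ recorded incoming vectors $\mu$ has $\sum_y\mu(y)^2\le\eta$. By Hoeffding's inequality, the probability that some $\mu(Y_i)$ differs from $1/4$ by more than $\kappa$ is at most

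$$16m\,e^{-2\kappa^2/\eta}=\tfrac12.$$

For each shared component, fix a partition for which this does not happen.

Now, independently for each shared component, colour a uniformly chosen pair of blocks with $+$ and the other pair with $-$. For $\mu=w_t^s$, write $p_i=\mu(Y_i)$. If $Y_i$ and $Y_j$ have colour $s$, define

$$v_t^s=x_{ij}\,\mu(\cdot\mid Y_i)+x_{ji}\,\mu(\cdot\mid Y_j),\qquad x_{ij}=\tfrac12+\tfrac32(p_i-p_j).$$

This is a probability measure concentrated on the colour $s$, since $x_{ij}+x_{ji}=1$ and $x_{ij}\ge\frac12-3\kappa>0$. As $p_i\ge1/6$,

$$x_{ij}-2p_i=\tfrac12-\tfrac12p_i-\tfrac32p_j\le2\kappa\le\epsilon p_i,$$

so $v_t^s\le(2+\epsilon)\mu$. Moreover, $\frac16\sum_{j\ne i}x_{ij}=p_i$. Hence the mean of $v_t^s$ is exactly $w_t^s$.

Define $\tilde N^s(z)$ by evaluating (3) and its upper counterpart with the recorded choices, but with $v_t^s$ in place of $w_t^s$ above shared components. This random value depends only on the pairs chosen strictly below $N$.

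We claim that its mean is $N^s(z)$. At a sum, or above an unshared component, this follows inductively by linearity. At a product, the children depend on disjoint sets of choices by A2, so their values are independent. Above a shared component $C$, the vector $v_t^s$ depends only on the pair chosen for $C$, so it is independent of $\tilde C^s$. This proves the claim.

Finally, $v_t^s$ is concentrated on the colour $s$. By induction, the induced weights $w$ therefore satisfy $N_w(z)=\tilde N^{\sigma_N(z)}(z)$ at every node. The mean of $R_w$ is $R^-$, so some outcome has $R_w\le R^-$. □

The factor two is a limit for all efficient algorithms, unless P = NP.

**Theorem 4** *(Hardness below two). Fix $1<\lambda<2$, $\tau\in(0,\frac12)$ and $\epsilon\in(0,1]$. For indicator functions $f_q$ and $f_e$, it is NP-hard to distinguish*

$$\underline{\mathbb E}(f_q\mid f_e)\le\tau\qquad\text{from}\qquad\underline{\mathbb E}^\lambda(f_q\mid f_e)\ge1-\tau.\tag{8}$$

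*This holds both for atomless circuits as in Theorem 3(a) and for finite circuits satisfying the weight bound of Theorem 3(b).*

**Proof.** Use the circuit leading to (6), with each reader a single integral node with precise weights $\rho$. Let $\rho$ be uniform, either on $[0,1]$ or on as many points as $\Phi$ has clauses. In the finite case $m$ is linear in the number of clauses, so the weight bound holds for all large formulas.

The enlarged credal set is $\mathcal K=\{\mu:\mu\le\lambda\rho\}$. For $\mu,\nu\in\mathcal K$ and $0\le h\le1$, we have $\mu(h)+\nu(1-h)\le\lambda$. Its diameter is therefore at most $\lambda-1$, and (5) holds with $g=1/4$ and $\delta=2-\lambda$, whatever the number of points.

Since $g$ is constant, Lemma 5(i) applies with $\mu^*=\rho$, which is available in the original circuit. Lemma 5(ii) applies to the enlarged circuit. Equation (6) then gives (8). □

For $\lambda=2+\epsilon$, in contrast, Theorem 3(b) shows that a single run of the algorithm on $(f_q-\frac12)f_e$ decides (8) on these finite circuits.

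## 7. Conclusions

We have brought credal inference to circuits with continuous mixtures and characterized the families of local credal sets for which cycles have no effect. For splittable families, interval propagation is exact on every graph. For all others, approximate inference is NP-hard. On atomless and wide circuits, the threshold for approximation by enlarging the weights is a factor of two.

Some limits of these results suggest further work. The positive results rely on each latent value having its own choice of weights, so imposing a common modulus of continuity on the selections would give a different problem. The running time in Theorem 2 is exponential in the latent dimension, and its conditional guarantee allows a small change of radius. We have also not classified the Kronecker products of [6], in which one mixture draws separate latent values for several children.
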